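\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\ZZ{\mathbb{Z}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\DeclareMathOperator\re{Re}
\DeclareMathOperator\im{Im}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ze}{\zeta}
\newcommand\pd\partial
\renewcommand\leq\leqslant
\renewcommand\geq\geqslant

\begin{document}
\title[Classification theorems for composable entropies]{Classification theorems for composable trace-form entropies with a continuous generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find all the composable trace-form entropies with a continuous generator. Nothing is assumed about the composition law, and composability is only required when a three-state system is combined with a two-state system. The solutions are the multiples of the Tsallis entropies (Boltzmann--Gibbs included) and a second family, made of functions of the largest probability, which has members with a smooth concave generator. The classification fails for pairs of two-state systems, and also if continuity is replaced by bounded variation.

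For continuous generators that are not linear near zero, we also determine exactly which families of fixed reference systems force the Tsallis form when they are combined with all four-state systems. Two suitable coins are enough, and a single suitable coin is enough if the generator is concave.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Among the many deformations of the Boltzmann--Gibbs entropy, those of R\'enyi~\cite{Renyi} and of Havrda--Charv\'at and Tsallis~\cite{HC,Tsallis} share a useful feature: once their values on two independent systems are known, so is their value on the union. This property is called composability, and it is the basic axiom of the theory of group entropies~\cite{Tempesta}. It is known to be very restrictive for entropies of trace form. The purpose of this paper is to find out exactly what it implies when the entropy is merely continuous, and how few systems are needed to draw the conclusion.

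Let us fix the notation. The states of a system with $W$ microstates form the simplex
\[
\cP_W:=\Big\{p\in[0,1]^W:\ \sum_{i=1}^W p_i=1\Big\}\,,
\]
and the union of independent systems with distributions $p$ and $r$ has distribution $p\otimes r:=(p_ir_j)_{i,j}$. The \emph{trace} of a function $g:[0,1]\to\RR$ is
\[
S_g(p):=\sum_i g(p_i)\,.
\]
A \emph{generator} is a function $f:[0,1]\to\RR$ with $f(0)=f(1)=0$, and $S:=S_f$ is the associated trace-form entropy. We impose no sign condition on $f$. The Tsallis entropies correspond to
\[
f_q(t):=\frac{t-t^q}{q-1}\quad (q>0,\ q\neq1)\,,\qquad f_1(t):=t\ln\frac1t\,.
\]
We say that $S$ is \emph{$(W,W')$-composable} if there is a function $\Phi$, completely arbitrary, such that
\begin{equation}\label{comp}
S(p\otimes r)=\Phi(S(p),S(r))\qquad\text{for all } p\in\cP_W,\ r\in\cP_{W'}\,.
\end{equation}
It is \emph{composable} if one function $\Phi$ serves for all $W$ and $W'$.

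When the law is prescribed to be $\Phi(x,y)=x+y+\alpha xy$, Equation~\eqref{comp} is a classical functional equation of sum form. It has been solved for measurable generators and fixed small sizes; see~\cite{DJ,Losonczi} and the monograph~\cite{ESS}. Less is known when the law is one of the unknowns. After early work of Hotta and Joichi~\cite{HJ}, Petersen~\cite{Petersen} showed that a composable entropy with an analytic, strictly concave generator is of Tsallis type. Enciso and Tempesta~\cite{ET} reached this conclusion without concavity, for $f\in C^2((0,1))\cap C^1([0,1])$ and $\Phi\in C^1$. Their hypothesis on $f$ leaves out the range $q\leq1$, and they pointed out that it was unlikely to be optimal.

The strongest result for nonsmooth generators that we know of is due to Bom and Bessa~\cite{BB}. They assume that $f$ is continuous and that $S$ is unbounded above, and they only ask for composability with two uniform distributions of multiplicatively independent sizes. They conclude that $f=cf_q$ with $c>0$ and $q\leq1$. Their proof uses systems with arbitrarily many states, and it does not cover bounded entropies. A parallel classification of $f$-divergences with convex $f$ is given in~\cite{CCY}.

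Our first result settles the problem for all continuous generators, using only the smallest sizes for which this is possible.

\begin{theorem}\label{T1}
Let $f$ be a continuous generator and fix integers $W\geq3$ and $W'\geq2$. Then $S$ is $(W,W')$-composable if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $f=cf_q$ for some $c\in\RR$ and $q>0$.
\item[(ii)] $f(t)=h(1)\,t-h(t)$, where for some $\theta\in[\frac12,1)$ the continuous function $h$ vanishes on $[0,\theta]$ and is strictly monotone on $[\theta,1]$. In this case
\[
S(p)=h(1)-h\big(\max_i p_i\big)\,.
\]
\end{enumerate}
In both cases $S$ is composable, with a law that is continuous on the attained values.
\end{theorem}

The simplest member of the second family is
\[
f(t)=\min\{t,1-t\}\,,\qquad \Phi(x,y)=\min\big\{1,\;x+y-\tfrac12xy\big\}\,.
\]
This family is excluded by the hypotheses of each of~\cite{Petersen,ET,BB}. We show in Section~\ref{S.remarks} that it contains $C^\infty$ concave generators, and that none of its members has a $C^1$ law. So the theorem of Enciso and Tempesta remains true with their regularity hypothesis on $f$ reduced to continuity, and with $(W,W')=(3,2)$. On the other hand, it becomes false if $\Phi$ is only assumed to be continuous. We also show there that Theorem~\ref{T1} fails for $W=W'=2$ and for generators of bounded variation.

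Theorem~\ref{T1} extends at once to the non-trace-form class of~\cite[Theorem~2]{ET}.

\begin{corollary}\label{C}
Let $\widetilde S(p)=\gamma(S_k(p))$, where $k$ is continuous on $[0,1]$, $k(0)=0$ and $\gamma$ is injective. For $W\geq3$ and $W'\geq2$, $\widetilde S$ is $(W,W')$-composable if and only if $k(t)-k(1)t$ is one of the generators in Theorem~\ref{T1}.
\end{corollary}

Indeed, $\widetilde S$ and the trace of $k(t)-k(1)t$ are injective functions of one another, and this does not affect the existence of a law $\Phi$.

It is natural to ask next whether the second system needs to vary at all. Let $\cR$ be a nonempty family of finite probability distributions with all their entries in $(0,1)$, which we call \emph{reference systems}. We say that $S$ \emph{composes with $\cR$ on $\cP_W$} if for each $r\in\cR$ there is a function $\Phi_r$ such that
\[
S(p\otimes r)=\Phi_r(S(p))\qquad\text{for all }p\in\cP_W\,.
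\]
A generator is \emph{linear near~$0$} if $f(t)=at$ on some interval $[0,\delta]$ with $\delta>0$. We must now leave such generators aside, since the family~(ii) composes with every~$\cR$. Writing
\[
Z_r(\ze):=\sum_j r_j^{\,\ze}\qquad(\ze\in\CC)\,,
\]
consider the following two conditions:
\begin{enumerate}
\item[(A)] There is no nonreal $\ze$ with $\re\ze>0$ such that $Z_r(\ze)\in\RR$ for all $r\in\cR$.
\item[(B)] There is no $\beta\in(0,1)$ such that all the entries of all the $r\in\cR$ are integer powers of $\beta$.
\end{enumerate}

\begin{theorem}\label{T2}
Fix $W\geq4$. Let $\mathcal G$ be the set of continuous generators that are not linear near~$0$ and whose entropy composes with $\cR$ on $\cP_W$.
\begin{enumerate}
\item[(a)] Every $f\in\mathcal G$ has the form $cf_q$ if and only if {\rm(A)} holds.
\item[(b)] Every concave $f\in\mathcal G$ has the form $cf_q$ if and only if {\rm(B)} holds.
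\end{enumerate}
\end{theorem}

Two uniform distributions on $m$ and $n$ points satisfy~(A) precisely when $\ln m/\ln n$ is irrational. Moreover, a continuous generator that is linear near~$0$ has a bounded entropy. Hence part~(a) contains the characterization of~\cite{BB}, removes the unboundedness assumption, and needs only four-state systems. Condition~(A) also holds for the two coins
\begin{equation}\label{coins}
\cR_0:=\big\{(\tfrac12,\tfrac12),\ (\tfrac14,\tfrac34)\big\}\,.
\end{equation}
In fact, if $2^{1-\ze}$ and $4^{-\ze}(1+3^\ze)$ are real, then $\im\ze\ln2$ and $\im\ze\ln3$ lie in $\pi\ZZ$, so $\im\ze=0$. We will see that a single reference system never satisfies~(A). By contrast, the coin $(\frac13,\frac23)$ satisfies~(B). Thus one reference system can be enough for concave generators, although a uniform one never is, as observed in~\cite{BB}.

We end the Introduction with a word on the proofs. The arguments of~\cite{Petersen,ET,BB} begin by showing that the law is affine in the entropy of the first system. In Section~\ref{S.traces} we prove that one trace can only depend affinely on another on $\cP_4$, provided the latter has a continuous generator that is not linear near~$0$. On $\cP_3$ this is false, and all we get is the vanishing of a determinant. To exploit it we average over the two-state system, which produces smooth functions out of $f$. The determinant then confines these averages to a finite-dimensional space, and Section~\ref{S.dil} converts this information into a differential equation for~$f$. That section also solves the dilation equations to which both theorems reduce. Theorems~\ref{T1} and~\ref{T2} are proved in Sections~\ref{S.T1} and~\ref{S.T2}, and Section~\ref{S.remarks} discusses the hypotheses.

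\section{Two lemmas on traces that determine one another}\label{S.traces}

Throughout this section $f$ is a continuous generator and $S=S_f$. We say that $S_g$ is \emph{a function of $S$ on $\cP_W$} if, for $p,p'\in\cP_W$, the equality $S(p)=S(p')$ implies $S_g(p)=S_g(p')$.

For three states we use a topological obstruction, familiar from the theory of sufficient statistics~\cite{BP}.

\begin{lemma}\label{L3}
Let $g_1,g_2$ be of class $C^1$ on $(0,1)$, with traces that are functions of $S$ on $\cP_3$. Put $A:=g_1'$ and $B:=g_2'$. Then
\begin{equation}\label{det}
\det\begin{pmatrix}1&1&1\\ A(x)&A(y)&A(z)\\ B(x)&B(y)&B(z)\end{pmatrix}=0
\qquad\text{if } x,y,z>0,\ x+y+z=1\,.
\end{equation}
\end{lemma}

\begin{proof}
Up to a sign, the determinant is the Jacobian of the map
\[
(x,y)\mapsto(S_{g_1},S_{g_2})(x,y,1-x-y)\,.
\]
If it were nonzero at some point, this map would be injective on a disk, and then so would~$S$. But no continuous real function on a disk is injective.
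\end{proof}

With four states one can split two portions of the total probability independently. This idea is used in~\cite[Lemma~IV.3]{BB}, where arbitrarily fine splittings make each contribution cover a half-line. Here the contributions only cover compact intervals, which may degenerate, and the main point is to glue the resulting local information.

\begin{lemma}\label{L4}
Suppose that $f$ is not linear near~$0$. Let $g$ be continuous on $[0,1]$ with $g(0)=0$. If $S_g$ is a function of $S$ on $\cP_4$, then $g(t)=\la f(t)+\mu t$ for some real constants $\la,\mu$.
\end{lemma}

\begin{proof}
Write $S_g=\Psi\circ S$ on $\cP_4$. As $\cP_4$ is compact and $S,S_g$ are continuous, $\Psi$ is continuous on $S(\cP_4)$. For $0<s<1$ define the compact intervals
\[
I_s:=\{f(x)+f(s-x):0\leq x\leq s\}\,,\qquad J_s:=I_s+I_{1-s}\,.
\]
Their endpoints are continuous in $s$, and $J_s$ is the range of $S$ on the slice $p_1+p_2=s$.

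Call $s$ degenerate if $I_s$ is a point. If $s$ and $s+a$ are degenerate, with $a>0$, then $f(x)+f(s-x)$ and $f(x+a)+f(s-x)$ are constant for $x\in[0,s]$. Hence $f(x+a)=f(x)+f(a)$ there. If degenerate values accumulated at some $s_0\in(0,1)$, this identity would hold on $[0,s_0/2]$ for a sequence $a=a_n\to0$. Then $f(t)/t$ would be constant on each of the grids $a_n\ZZ\cap(0,s_0/2]$, and by continuity on $(0,s_0/2]$. This is excluded. Therefore the set
\[
G:=\{s\in(0,1):\text{ neither $s$ nor $1-s$ is degenerate}\}
\]
is open and dense in $(0,1)$.

Let $s\in G$. For each $u\in I_s$ choose $x$ with $f(x)+f(s-x)=u$ and set $\alpha(u):=g(x)+g(s-x)$. Define $\beta$ on $I_{1-s}$ in the same way. Then
\[
\Psi(u+v)=\alpha(u)+\beta(v)\qquad(u\in I_s,\ v\in I_{1-s})\,.
\]
An interior point $w$ of $J_s$ is a sum $u+v$ of interior points of $I_s$ and $I_{1-s}$. For small $\ep$, locally uniformly in $w$, we thus have
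\[
\Psi(w+\ep)+\Psi(w-\ep)=\alpha(u+\ep)+\beta(v)+\alpha(u)+\beta(v-\ep)=2\Psi(w)\,.
\]
Being continuous, $\Psi$ agrees on $J_s$ with an affine function $\ell_s$. Clearly $\ell_s=\ell_{1-s}$. Since nearby intervals $J_s$ have overlapping interiors, $s\mapsto\ell_s$ is locally constant on $G$.

Suppose that $\ell_s\neq\ell_{s'}$ for some $s,s'\in G$. We can assume $s,s'\leq\frac12$. For $0<x<\min\{s,s'\}$, consider the interior point
\[
p^*:=(x,\;s-x,\;s'-x,\;1-s-s'+x)
\]
of $\cP_4$. If $p$ is close to $p^*$, then $p_1+p_2$ is close to $s$ and $p_1+p_3$ is close to $s'$. By the symmetry of $S$,
\[
\ell_s(S(p))=\Psi(S(p))=\ell_{s'}(S(p))\,.
\]
Distinct affine functions agree at one point at most, so $S$ is constant near $p^*$. Evaluating at $p^*+(a+b,-a,-b,0)$ and taking the mixed difference in $a$ and $b$ gives
\[
f(x+a+b)-f(x+a)-f(x+b)+f(x)=0
\]
for small $a,b$. Thus $f$ is affine near every $x\in(0,\min\{s,s'\})$, which makes it linear near~$0$, a contradiction.

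So $\ell_s$ does not depend on $s\in G$. Let $\la$ be its slope. By density, the trace of $k:=g-\la f$ is constant on $\cP_4$. Comparing $(x,y,1-x-y,0)$ with $(x+y,0,1-x-y,0)$ shows that $k(x+y)=k(x)+k(y)$, so the continuous function $k$ is linear.
\end{proof}

\section{Two lemmas on dilations}\label{S.dil}

Composition with a fixed distribution $r$ acts on generators through the operator
\[
T_rf(t):=\sum_jf(r_jt)\,,
\]
in the sense that $S_f(p\otimes r)=S_{T_rf}(p)$. For later use, observe that
\begin{equation}\label{Tfq}
T_rf_q(t)=Z_r(q)\,f_q(t)+S_{f_q}(r)\,t\,.
\end{equation}

Given $f\in C([0,1])$, $s\in(0,1)$ and $\phi\in C_c^\infty((0,1))$, put
\[
g_s(t):=f(st)+f((1-s)t)\,,\qquad g_\phi(t):=\int_0^1\phi(s)\,g_s(t)\,ds\,.
\]
Extending $\phi$ by zero, we have
\[
g_\phi(t)=\frac1t\int_0^1\big[\phi(x/t)+\phi(1-x/t)\big]f(x)\,dx\qquad(0<t<1)\,.
\]
So $g_\phi$ is smooth on $(0,1)$, and its derivatives at any point depend continuously on $f\in C([0,1])$.

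Let $D:=t\,\frac{d}{dt}$. By an \emph{Euler function} we mean a solution of $P(D)u=0$ for some nonzero polynomial $P$, that is, a finite linear combination of functions $t^\ze(\ln t)^k$. Euler functions are analytic on $(0,\infty)$. They are known to arise from sum form equations with two-state distributions (see Losonczi~\cite{Losonczi}). We need the following local statement.

\begin{lemma}\label{LE}
Let $f\in C([0,1])$ and let $I\subset(0,1)$ be an open interval. If the space $U:=\{g_\phi|_I:\phi\in C_c^\infty((0,1))\}$ has finite dimension, then $f$ is an Euler function on $(0,\sup I)$.
\end{lemma}

\begin{proof}
For every integer $n\geq0$, the function $Z(s):=s^n+(1-s)^n$ satisfies
\[
n(n-1)Z+(n-1)(1-2s)Z'-s(1-s)Z''=0\,.
\]
Multiplying by $\phi$ and integrating by parts, we find that when $f(t)=t^n$,
\begin{equation}\label{wave}
D(D-1)g_\phi=(D-1)g_{\phi_1}+g_{\phi_2}\,,\qquad \phi_1:=((1-2s)\phi)',\quad\phi_2:=(s(1-s)\phi)''.
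\end{equation}
By linearity and the Weierstrass theorem, \eqref{wave} holds for all $f\in C([0,1])$.

It follows that the finite-dimensional space $U+DU$ is invariant under $D$. So there is a nonzero polynomial $P$ with $P(D)g_\phi=0$ on $I$ for all $\phi$. In other words, $P(t\pd_t)\,g_s(t)=0$ in the sense of distributions on $(0,1)\times I$. The change of variables $x=st$, $y=(1-s)t$ is a diffeomorphism onto $\Omega:=\{x,y>0:\ x+y\in I\}$, and it takes $t\pd_t$ to $x\pd_x+y\pd_y$. Hence
\[
(P(D)f)(x)+(P(D)f)(y)=0\qquad\text{in }\Omega\,.
\]
Differentiating in $x$, we obtain $DP(D)f=0$ on the projection of $\Omega$, which is $(0,\sup I)$. In the variable $\ln t$ this is a linear equation with constant coefficients, so its distributional solutions are classical.
\end{proof}

The next lemma relies on three published results. The first two can be found in~\cite{Levin}.
\begin{itemize}
\item (Lindel\"of) An entire function that is a quotient of two entire functions of exponential type is of exponential type.
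\item (Paley--Wiener) An entire function of exponential type that is square integrable on $\RR$ is the Fourier transform of a compactly supported function.
\item (Lau--Rao~\cite{LR}, in a special case) Let $\varphi>0$ be continuous on $[0,\infty)$ and satisfy $\varphi(x)=\sum_{j=1}^n m_j\varphi(x+a_j)$ for $x\geq0$, with $m_j,a_j>0$. Then there is a real $q$ such that $e^{qx}\varphi(x)$ has every $a_j$ as a period.
\end{itemize}

\begin{lemma}\label{LD}
Let $f$ be a continuous generator that is not linear near~$0$. Suppose that for each $r\in\cR$ there are real constants $\la_r,\mu_r$ with
\begin{equation}\label{dil}
T_rf(t)=\la_rf(t)+\mu_rt\qquad(0\leq t\leq1)\,.
\end{equation}
If {\rm(A)} holds, or if $f$ is concave and {\rm(B)} holds, then $f=cf_q$ for some $c\neq0$ and $q>0$.
\end{lemma}

\begin{proof}
Assume first~(A). We use the transform method that is customary for delay equations. The Mellin transform
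\[
F(\ze):=\int_0^1f(t)\,t^{-\ze-1}\,dt
\]
is holomorphic for $\re\ze<0$. There, Equation~\eqref{dil} gives
\begin{equation}\label{mellin}
\big(Z_r(\ze)-\la_r\big)F(\ze)=\frac{\mu_r}{1-\ze}+\sum_j\int_{r_j}^1f(t)\Big(\frac{r_j}t\Big)^{\ze}\,\frac{dt}t\,.
\end{equation}
The last sum is an entire function of exponential type. So $(1-\ze)F$ extends meromorphically to $\CC$. Each of its poles is a zero, of at least the same order, of all the functions $Z_r-\la_r$.

There are no poles on the imaginary axis, because for $\sigma\to0^+$
\[
\sigma\,|F(-\sigma+i\tau)|\leq\sigma\int_0^1|f(t)|\,t^{\sigma-1}\,dt\longrightarrow|f(0)|=0\,.
\]
By~(A), the poles with $\re\ze>0$ are real. Since $Z_r'<0$ on $\RR$, the function $Z_r-\la_r$ has at most one real zero, and it is simple. Thus $(1-\ze)(q-\ze)F$ is entire for some $q>0$.

The transforms of $t$ and $f_q$ are $1/(1-\ze)$ and $1/[(1-\ze)(q-\ze)]$, also when $q=1$. Hence there are real constants $a,c$ such that the transform $K$ of
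\[
k(t):=f(t)-at-cf_q(t)
\]
is entire. By~\eqref{mellin} and Lindel\"of's theorem, $K$ is of exponential type. Moreover,
\[
K(-1+i\tau)=\int_0^\infty e^{-x}k(e^{-x})\,e^{i\tau x}\,dx
\]
is the Fourier transform of a square integrable function. By the Paley--Wiener theorem, $k$ vanishes on some interval $[0,\delta]$ with $\delta>0$. As $f$ is not linear near~$0$, we have $c\neq0$.

Fix $r\in\cR$. By~\eqref{Tfq} and~\eqref{dil},
\[
T_rk-\la_rk=c\,(\la_r-Z_r(q))\,f_q+c't
\]
for some constant $c'$. The left side vanishes on $[0,\delta]$, so $\la_r=Z_r(q)>0$ and $c'=0$. Therefore $k=\la_r^{-1}T_rk$, and $k$ vanishes on $[0,1]\cap[0,\delta/\max_jr_j]$. Iterating gives $k\equiv0$. Finally, $f(1)=0$ yields $a=0$.

Assume now that $f$ is concave and that (B) holds. Fix $\rho\in(0,1)$ and put
\[
\kappa(t):=f(\rho t)-\rho f(t)\,.
\]
By concavity $\kappa\geq0$, and $\kappa(t_0)=0$ with $t_0>0$ would make $f$ linear on $[0,t_0]$. So $\kappa>0$ on $(0,1]$. Equation~\eqref{dil} gives $T_r\kappa=\la_r\kappa$, and in particular $\la_r>0$.

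The Lau--Rao theorem, applied to $\kappa(e^{-x})$, provides for each $r$ a real $q$ such that $\omega(x):=e^{qx}\kappa(e^{-x})$ has the periods $\ln(1/r_j)$. As $\omega$ is positive, continuous and periodic,
\[
q=\lim_{t\to0}\frac{\ln\kappa(t)}{\ln t}\,.
\]
So $q$ does not depend on $r$, and $q>0$ because $\kappa(0)=0$. It does not depend on $\rho$ either, because $T_r\kappa=\la_r\kappa$ now reads $Z_r(q)=\la_r$.

The periodic extension of $\omega$ to $\RR$ has as periods all the numbers $\ln r_j$ with $r\in\cR$. By~(B) they generate a dense subgroup, so $\omega\equiv\omega(0)=f(\rho)$. We have shown that
\[
f(\rho t)=\rho f(t)+t^qf(\rho)\qquad(0<\rho,t<1)\,.
\]
If $q\neq1$, exchanging $\rho$ and $t$ gives $(\rho-\rho^q)f(t)=(t-t^q)f(\rho)$. If $q=1$, then $f(t)/t$ is a continuous solution of the logarithmic Cauchy equation. In both cases $f=cf_q$, and $c\neq0$ as before.
\end{proof}

\section{Proof of Theorem~\ref{T1}}\label{S.T1}

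We first check that both families are composable. In case~(i) with $c\neq0$ the law is
\[
\Phi(x,y)=x+y+\frac{1-q}c\,xy\,,
\]
and the case $c=0$ is trivial. In case~(ii), at most one entry of $p$ exceeds $\frac12$, so $S_h(p)=h(\max_ip_i)$. This gives the stated formula for $S$. For $x$ between $0$ and $h(1)$, let $m(x)\in[\theta,1]$ be the unique solution of $h(1)-h(m)=x$. Then $m$ is continuous and $m(S(p))=\max\{\theta,\max_ip_i\}$. The largest entry is multiplicative under $\otimes$, and $h$ vanishes on $[0,\theta]$. Hence \eqref{comp} holds for all sizes with
\begin{equation}\label{law2}
\Phi(x,y)=h(1)-h\big(m(x)\,m(y)\big)\,.
\end{equation}

Conversely, let $S$ be $(W,W')$-composable, with $f\not\equiv0$. Appending zero entries shows that $S$ is $(3,2)$-composable. Since $S_{g_s}(p)=S(p\otimes(s,1-s))$, the trace of each $g_s$ is a function of $S$ on $\cP_3$. By integration, so is the trace of each $g_\phi$. The rest of the proof has three steps.

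\subsubsection*{Step 1: Either $f$ is linear on $[0,\frac12]$ or it is an Euler function on $(0,1)$}

Call a point of $(0,1)$ \emph{regular} if it lies in an open interval $I\subset(0,1)$ on which the functions $g_\phi$ span a finite-dimensional space. We claim that if $x_0$ is not regular, then
\begin{equation}\label{sym}
g_\phi'(y)=g_\phi'(z)\qquad\text{for all $\phi$ and all $y,z>0$ with } y+z=1-x_0\,.
\end{equation}

Suppose instead that $A:=g_{\phi_0}'$ satisfies $A(y_0)\neq A(z_0)$, where $x_0+y_0+z_0=1$. Exchanging $y_0$ and $z_0$ if necessary, we also have $A(x_0)\neq A(y_0)$. Write $z=1-x-y$. On a neighborhood of $(x_0,y_0)$ the function
\[
a(x,y):=\frac{A(y)-A(z)}{A(y)-A(x)}
\]
is smooth and nonzero. By Lemma~\ref{L3}, on that neighborhood every $B:=g_\phi'$ satisfies
\[
B(z)=a\,B(x)+(1-a)\,B(y)\,.
\]
Following Abel's method of elimination, we apply $X:=\pd_x-\pd_y$, which annihilates $B(z)$, and then set $y=y_0$. The result is
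\[
a\,B'(x)+(Xa)\,B(x)=(1-a)\,B'(y_0)+(Xa)\,B(y_0)\,.
\]
This is a nonsingular linear differential equation in $x$, and neither $a$ nor the interval where it holds depends on $\phi$. On that interval, $g_\phi$ is therefore determined linearly by $g_\phi(x_0)$, $B(x_0)$, $B(y_0)$ and $B'(y_0)$. So $x_0$ is regular, and the claim follows.

Let $b$ be the supremum of the regular points, with $b:=0$ if there are none. Euler functions that agree on an interval are identical, so Lemma~\ref{LE} shows that $f$ is an Euler function on $(0,b)$. If $b=1$ we are done.

If $b<1$, then \eqref{sym} holds for all $x_0\in(b,1)$. That is, $g_\phi'(y)=g_\phi'(z)$ whenever $y+z<1-b$. Taking $z$ small, we see that $g'_\phi$ is constant on $(0,1-b)$. As $g_\phi(0)=0$, every $g_\phi$ is linear on $[0,1-b]$. This has two consequences. First, the points of $(0,1-b)$ are regular, so $b\geq1-b$, that is, $b\geq\frac12$. Second, letting $\phi$ tend to the Dirac measure at $\frac12$, we find that $g_{1/2}(t)=2f(t/2)$ is linear near~$0$. Since $f$ is analytic on $(0,b)$, it is linear on $[0,b]\supset[0,\frac12]$.

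\subsubsection*{Step 2: If $f$ is linear on $[0,\frac12]$, it belongs to the second family}

Let $f(t)=at$ on $[0,\frac12]$ and put $h(t):=at-f(t)$. Then $h(1)=a$ and $S(p)=a-h(\max_ip_i)$. Also $h\not\equiv0$, for otherwise $a=0$ and $f\equiv0$. Let $[0,\theta]$ be the largest interval containing $0$ on which $h$ vanishes, so that $\frac12\leq\theta<1$.

Suppose that $h(x)=h(y)$ with $\theta\leq x<y\leq1$. Then $(x,1-x,0)$ and $(y,1-y,0)$ have the same entropy. Composing them with $(s,1-s)$ gives $h(sx)=h(sy)$ for $\frac12\leq s\leq1$. For $0\leq s<\frac12$ both sides vanish. Thus $h(t)=h(tx/y)$ for all $t\in[0,y]$, and by iteration $h=0$ on $[0,y]$. This contradicts the choice of $\theta$. So $h$ is injective, and hence strictly monotone, on $[\theta,1]$.

\subsubsection*{Step 3: If $f$ is an Euler function on $(0,1)$, it is of Tsallis type}

In this case $f$ is not linear near~$0$, since analyticity and $f(1)=0$ would give $f\equiv0$. Fix $s\in(0,1)$ and set $A:=f'$, $B:=g_s'$. These functions are analytic on $(0,1)$, $A$ is not constant, and \eqref{det} holds by Lemma~\ref{L3}.

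It suffices to prove that $1,A,B$ are linearly dependent. Indeed, integration then gives $g_s(t)=\la_sf(t)+\mu_st$, and Lemma~\ref{LD} applied to the family $\cR_0$ in~\eqref{coins} yields $f=cf_q$. So assume that $1,A,B$ are independent.

We begin by showing that $f$ is a polynomial. Consider the $\RR^3$-valued functions
\[
v(t):=(1,A(t),B(t))\,,\qquad \nu(x,y):=v(y)\times v(1-x-y)\,.
\]
The function $\nu$ is analytic for $0<y<1$ and $-y<x<1-y$, a region that includes $x=0$. For $x>0$, Equation~\eqref{det} says that $v(x)\cdot\nu(x,y)=0$.

As $A$ is not constant on $(0,\frac12)$, there are $x_0,y_0>0$ with $x_0+y_0<1$ and $\nu(x_0,y_0)\neq0$. If $\nu(x_0,y)$ were parallel to $\nu(x_0,y_0)$ for all $y$ near $y_0$, we would have $v(y)\cdot\nu(x_0,y_0)=0$ for those $y$. By analyticity this would be a linear relation among $1,A,B$. Hence there is $y_1$ near $y_0$ such that
\[
N(x):=\nu(x,y_0)\times\nu(x,y_1)
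\]
is nonzero at $x_0$. The function $N=(N_1,N_2,N_3)$ is analytic on an open interval containing $[0,x_0]$. For $0<x\leq x_0$, the vector $v(x)$ is orthogonal to both factors, so $N(x)=N_1(x)\,v(x)$. Thus $N_1\not\equiv0$, and $f'=N_2/N_1$ extends meromorphically across~$0$. There is no pole at~$0$ because $f$ is bounded. So $f(t)=\sum_na_nt^n$ for small $t\geq0$. An equation $P(D)f=0$ forces $P(n)a_n=0$ for every $n$, and therefore $f$ is a polynomial.

The space $E$ spanned by $1,A,B$ now has a basis of monic polynomials of degrees $0<m<n$. The determinant~\eqref{det} formed with this basis is a polynomial in $(x,y,z)$ that is divisible by $x+y+z-1$. Its homogeneous part of top degree is, up to a sign,
\[
(x^m-z^m)(y^n-z^n)-(y^m-z^m)(x^n-z^n)\,,
\]
and it must vanish on the plane $x+y+z=0$. Evaluating at $(1+\ep,1-\ep,-2)$ and keeping the term linear in $\ep$, we get
\[
e_m=e_n\,,\qquad\text{where } e_k:=\frac{1-(-2)^k}k\,.
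\]
We have $e_1=3$, $e_2=-\frac32$ and $e_3=3$. For $k\geq3$, the inequality $(k-1)2^k>2k+1$ shows that $|e_k|$ is strictly increasing. Hence $(m,n)=(1,3)$.

So $E$ is spanned by $1$, $t$ and $t^3+\beta t^2$ for some $\beta\in\RR$. The corresponding determinant is the Vandermonde determinant times $x+y+z+\beta$, so $\beta=-1$. Thus the coefficients of $t^3$ and $t^2$ are opposite in every element of $E$. Write $A(t)=a(t^3-t^2)+\cdots$, where the dots stand for terms of degree at most one. Then
\[
B(t)=sA(st)+(1-s)A((1-s)t)=a\big[s^4+(1-s)^4\big]t^3-a\big[s^3+(1-s)^3\big]t^2+\cdots\,.
\]
The two brackets are different, so $B\in E$ forces $a=0$. But then $1,A,B$ all have degree at most one, which contradicts their independence. This completes the proof of Theorem~\ref{T1}.

\section{Proof of Theorem~\ref{T2}}\label{S.T2}

\subsubsection*{Step 1: The conditions are sufficient}

Let $f\in\mathcal G$ and $r\in\cR$. Appending zero entries, we see that the trace of $T_rf$ is a function of $S$ on $\cP_4$. Lemma~\ref{L4} then gives~\eqref{dil}. By Lemma~\ref{LD}, $f=cf_q$ if (A) holds, or if $f$ is concave and (B) holds.

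\subsubsection*{Step 2: The conditions are necessary}

Suppose that (A) fails at a point $\ze$, and take
\[
f(t):=t-\re t^\ze\,.
\]
This is a continuous generator. As $Z_r(\ze)$ is real,
\[
S(p\otimes r)=1-Z_r(\ze)\,\big(1-S(p)\big)
\]
for all $r\in\cR$ and all $p$. The functions $t^\ze$ and $t^{\bar\ze}$ are linearly independent of $t$ and $f_q$ on any interval. So $f$ belongs to $\mathcal G$ and is not a multiple of any $f_q$.

Suppose that (B) fails for a number $\beta$. We use a log-periodic perturbation, as was done in~\cite{BB} for uniform distributions. Put $\ze:=2+2\pi i/\ln\beta$, so that $Z_r(\ze)=Z_r(2)$ for all $r\in\cR$, and take
\[
f(t):=(1+\ep)t-t^2-\ep\re t^\ze\,,\qquad 0<\ep<\frac2{|\ze(\ze-1)|}\,.
\]
Then $f''\leq-2+\ep|\ze(\ze-1)|<0$ on $(0,1)$, and
\[
S(p\otimes r)=1+\ep-Z_r(2)\,\big(1+\ep-S(p)\big)\,.
\]
So $f$ is a concave element of $\mathcal G$ that is not a multiple of any $f_q$. Theorem~\ref{T2} follows.

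\section{The cases of smooth laws, smaller systems and discontinuous generators}\label{S.remarks}

In this section we justify the assertions made in the Introduction about the hypotheses of the theorems.

Consider first the family~(ii) in Theorem~\ref{T1}. We can choose $h$ to be $C^\infty$ and convex, zero on $[0,\frac12]$ and positive on $(\frac12,1]$. Then $f$ is smooth, concave and nonnegative, and the law~\eqref{law2} is continuous, commutative and associative, with $0$ as neutral element.

However, no member of the family has a $C^1$ law. Let $a:=h(1)$. All values between $0$ and $a$ are attained on $\cP_2$, so any law agrees with~\eqref{law2} for such arguments. We have $\Phi(x,0)=x$. For $y$ strictly between $0$ and $a$, on the other hand, $m(x)m(y)\leq\theta$ when $x$ is close to $a$, and then $\Phi(x,y)=a$. Thus the one-sided derivative $\pd_x\Phi(a,y)$ equals $1$ at $y=0$ and $0$ for nearby $y$. Consequently, a $(3,2)$-composable entropy with a continuous generator and a $C^1$ law is a multiple of a Tsallis entropy.

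The next proposition shows that the sizes in Theorem~\ref{T1} cannot be lowered and that the continuity hypothesis cannot be dropped. Its second part adapts von Neumann's use of lacunary series to construct independent numbers~\cite{vN}.

\begin{proposition}
Every continuous, strictly concave generator gives a $(2,2)$-composable entropy. Furthermore, there is a discontinuous nonnegative generator of bounded variation, continuous at $0$, at $1$ and at every irrational point, whose entropy is composable.
\end{proposition}

\begin{proof}
If $f$ is strictly concave, $S(t,1-t)$ is strictly increasing on $[0,\frac12]$. So $S$ determines a point of $\cP_2$ up to order, and a law $\Phi$ exists.

For the second assertion, let $J_1,J_2,\dots$ enumerate the open intervals with rational endpoints in $(0,1)$, and set
\[
f:=\sum_{n\geq1}2^{-n^2}\,\mathbf 1_{J_n}\,.
\]
This is a nonnegative generator of bounded variation, continuous at the stated points. Suppose that $S(p)=S(p')$. Let $d_n$ be the number of entries of $p$ in $J_n$ minus the number of entries of $p'$ in $J_n$. The $d_n$ are bounded integers with $\sum_nd_n2^{-n^2}=0$. Hence the numbers
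\[
2^{n^2}\sum_{m>n}d_m2^{-m^2}
\]
are integers, and they tend to zero. They therefore vanish for large $n$, and so does~$d_n$. Each point of $(0,1)$ lies in infinitely many $J_n$ that contain no other value taken by the entries of $p$ or $p'$. It follows that $p$ and $p'$ have the same nonzero entries, with multiplicities.

Thus $S(p)$ and $S(r)$ determine $S(p\otimes r)$. Finally, $S$ is injective on an open subset of $\cP_3$, so $f$ is not continuous.
\end{proof}

Let us turn to Theorem~\ref{T2}. To see that a single distribution $r$ never satisfies~(A), consider
\[
H(\tau):=\sum_j\frac{r_j}{|\ln r_j|}\cos(\tau\ln r_j)\,,\qquad H'(\tau)=\im Z_r(1+i\tau)\,.
\]
The nonconstant function $H$ attains its maximum at~$0$. By Dirichlet's approximation theorem, it returns arbitrarily close to $H(0)$ for arbitrarily large $\tau$. So it is not monotone on $(0,\infty)$, and $Z_r(1+i\tau)$ is real for some $\tau>0$. The corresponding generator $t\,(1-\cos(\tau\ln t))$ is even nonnegative. Hence two is the least number of reference systems that suffices in part~(a).

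We do not know whether Theorem~\ref{T2} remains valid for $W=3$. Lemma~\ref{L4} does not. Indeed, if $x+y+z=0$, then
\[
x^4+y^4+z^4=\tfrac12\,(x^2+y^2+z^2)^2\,.
\]
So the trace of $(t-\frac13)^4-\frac1{81}$ on $\cP_3$ is a quadratic function of the Tsallis entropy of index~$2$. This is the exceptional case $(m,n)=(1,3)$ that had to be ruled out in the last step of the proof of Theorem~\ref{T1}.

\end{document}
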